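\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Best}{\mathcal{B}}
\newcommand{\SetCost}{\textnormal{\textsc{SetCost}}}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}
\title{Maintaining Minimal-Energy Federated Learning Schedules in Almost-Linear Time per Change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributing $T$ tasks among devices with arbitrary energy costs is a multiple-choice knapsack problem.
In Federated Learning (FL), it has to be solved again whenever a device is lost or a cost changes, and each solution requires $(\min,+)$ convolutions, for which only slightly subquadratic algorithms are known.
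We show that these convolutions can be avoided.
For any number of devices that follow $d$ different cost functions, we give a deterministic data structure that changes one cost value in amortized time $(d\log T)^{O(1/\varepsilon)}T$, and that finds exactly optimal schedules for any subset of the devices and all workloads in time $(d\log T)^{O(1/\varepsilon)}T^{1+\varepsilon}$.
When $d=T^{o(1)}$, this is $T^{1+o(1)}$ per operation, and the exponent is optimal under the Strong Exponential Time Hypothesis.
In the same regime, we obtain the complete time--energy Pareto fronts of all workloads in time $T^{2+o(1)}$, which matches their worst-case size.
We also obtain exact fully dynamic algorithms for Unbounded Knapsack, with update time $T^{1+o(1)}$, and for 0-1 Knapsack, with update time $\Ot(T^{3/2})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Federated Learning (FL), a server trains a model with the help of heterogeneous devices that keep their data to themselves~\cite{mcmahan}.
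The energy spent in a training round depends on how many mini-batches each device is asked to process.
Pilla~\cite{pilla} formulated this decision as the Minimal Cost FL Schedule problem: distribute $T$ identical tasks among $n$ resources with arbitrary cost functions so that the total cost is minimal.
His dynamic program (DP) solves it in time $O(T^2n)$.

That algorithm plans one round of a fixed system.
Training, however, takes many rounds, during which devices leave and return~\cite{bonawitz} and energy estimates are revised.
\textbf{Changing costs and lost devices are left as future work} in~\cite{pilla}.
A similar difficulty arises in a fixed system when energy is traded against time, because every deadline defines a slightly different instance~\cite{khaleghzadeh}.

The obstacle is that a minimum cannot be undone.
One cost value may take part in the optimal schedules of all workloads, and the DP table does not say what should replace it.
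Keeping partial results in a balanced tree saves most of the factor $n$, but not the factor $T^2$, since \textbf{recomputing a single node is a $(\min,+)$ convolution}.

Here \textbf{we show that optimal schedules can be kept up to date in time almost linear in $T$}, with no assumption on the shape of the costs.
We call each distinct cost function a \emph{profile}, and we write $d\le n$ for the number of profiles.
A system has few profiles when it has few devices, or when its many devices belong to few hardware types.
Our contributions are the following:

\begin{itemize}
\item[$\star$] For every $q\ge2$, we change a cost value in amortized time $(d\log T)^{O(q)}T$, and we schedule any subset of the devices in time $(d\log T)^{O(q)}T^{1+1/q}$ (Theorem~\ref{thm:main}). This gives $T^{1+o(1)}$ for $d=T^{o(1)}$ and any $n$. The exponent cannot be lowered under the Strong Exponential Time Hypothesis (SETH; Theorem~\ref{thm:lower}).
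\item[$\star$] We obtain almost-linear bounds as well for fully dynamic Unbounded Knapsack (Corollary~\ref{cor:unbounded}), and for many profiles when few devices participate in a round (Theorem~\ref{thm:cohort}).
\item[$\star$] With no restriction on profiles or participants, we handle a cost change in worst-case time $O(nT^{3/2})$, and an insertion or deletion in 0-1 Knapsack in time $\Ot(T^{3/2})$ (Theorems~\ref{thm:worst} and~\ref{thm:knapsack}).
\item[$\star$] We compute the time--energy Pareto fronts of all workloads in time $T^{2+o(1)}$ for $d=T^{o(1)}$, and in time $O(n^2T^{5/2})$ in general (Theorem~\ref{thm:pareto}). The bound in~\cite{khaleghzadeh} is $O(n^3T^3\log(nT))$ for one workload.
\end{itemize}

All of our algorithms start from two simple facts.
Once ties are broken, a set of resources has at most $T+1$ optimal schedules, and every part of an optimal schedule is optimal.
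We show that few schedules have all their parts optimal, and that these schedules can be listed quickly.

Section~\ref{sec:rw} reviews earlier work, and Section~\ref{sec:problem} defines the dynamic problem.
Section~\ref{sec:main} proves the main result.
Section~\ref{sec:many} treats systems with many profiles, Section~\ref{sec:pareto} computes Pareto fronts, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:rw}

We discuss workload distribution, knapsack algorithms, and the origins of our techniques.

\subsection{Workload Distribution}

The DP for resource allocation with arbitrary costs goes back to Bellman~\cite{bellman}.
Pilla~\cite{pilla} applied this approach to FL and gave faster algorithms for convex, linear, and concave costs.
Khaleghzadeh et al.~\cite{khaleghzadeh} showed that measured energy profiles need not have such shapes, and gave the Pareto front algorithm mentioned above.
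Nunes et al.~\cite{nunes} optimize time and energy in FL one after the other, which yields individual points of the front.
These algorithms all solve each instance from scratch.

\subsection{Static and Dynamic Knapsack Problems}

Consider $n$ resources with at most $U$ tasks each and $N$ cost values in total.
For one workload, Pawlewicz~\cite{pawlewicz} obtained time $O(N+U^4)$.
Using randomization, Zhou~\cite{zhou-structure} improved this to $\Ot(N+U^{3.5})$, and Vaughn~\cite{vaughn} to $\Ot(N+U^2\min\{n,U\})$.
These bounds are at least quadratic in $T$ when $U=\Theta(T)$.

Solving all workloads for two resources is exactly $(\min,+)$ convolution, a problem closely tied to Knapsack~\cite{cygan}.
The recent shortest-path algorithm of Alman and Vassilevska Williams gives convolution time $O(T^{2-\mu})$ for polynomially bounded integers and a small constant $\mu>0$, and hence time $\Ot(n+T^{2-\mu})$ for Knapsack; see~\cite{seddighin}.
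An exponent of $3/2$ has been reported for unit-cost arithmetic on unbounded integers, which is a stronger model than ours; see~\cite{zhou-bounded}.
Our main bound is polynomially smaller than both.

The fully dynamic knapsack algorithms of Eberle et al.~\cite{eberle} and Henzinger et al.~\cite{henzinger} are approximate.
Some exact cases are folklore.
An item can be added to a 0-1 Knapsack table in time $O(T)$, deletions known in advance can be handled by divide and conquer, and the convolution of two sequences can be maintained with one priority queue per entry.
We know of no earlier exact algorithm with the guarantees proved here.

\subsection{Origins of the Techniques}

Storing the solutions whose proper parts are optimal is the idea behind the dynamic shortest-path algorithm of Demetrescu and Italiano~\cite{di}.
Like Thorup~\cite{thorup}, we reduce insertions to deletions by periodic rebuilding, here with the method of Bentley and Saxe~\cite{bs}.
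The optimality of parts of lexicographically optimal solutions is also central to the static witness propagation of Deng, Mao, and Zhong~\cite{dmz}.

Scanning the shortest of several lists is standard in triangle listing~\cite{cn} and in worst-case optimal joins.
Up to lower-order factors, the bound of Lemma~\ref{lem:join} also follows from the Loomis--Whitney join of Ngo et al.~\cite{nprr}.
Section~\ref{sub:bundle} uses the support argument of Eisenbrand and Shmonin~\cite{es} and the usual pairing of identical items.
Section~\ref{sec:many} uses color coding~\cite{ayz}, including Bringmann's two-level version~\cite{bringmann}.

What we add is the charging argument of Lemma~\ref{lem:charge}, together with two families of partial tables (Sections~\ref{sub:join} and~\ref{sub:pair}) in which every convolution can be replaced by a sparse join.

\section{Definition of the Scheduling Problem}\label{sec:problem}

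As in~\cite{pilla}, devices are called \textbf{resources}, mini-batches are called \textbf{tasks}, and energy is called \textbf{cost}.
The number of tasks given to a resource is its \textbf{load}.
Table~\ref{tab:notation} lists the main symbols.

Fix a largest workload $T\ge4$.
There are $d$ profiles $C_i\colon[0,T]\to\mathbb{Z}\cup\{\infty\}$, where $[0,T]=\{0,\dots,T\}$.
The value $\infty$ forbids a load, so lower and upper limits are included in the profiles.
If $m_i$ resources of profile $i$ are available, the minimal cost of workload $t$ is
\begin{equation}\label{eq:opt}
\mathrm{OPT}_m(t)=\min\Big\{\sum_{i=1}^d\sum_{j=1}^{m_i}C_i(x_{ij})\;\Big|\;\sum_{i,j}x_{ij}=t\Big\}.
\end{equation}

\begin{definition}[Dynamic Minimal Cost FL Schedule]\label{def:problem}
Starting with all cost values equal to $\infty$, process an online sequence of the following operations:
\begin{itemize}
\item $\SetCost(i,x,c)$ sets $C_i(x)$ to $c\in\mathbb{Z}\cup\{\infty\}$;
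\item $\Solve(m_1,\dots,m_d)$ returns, for every $t\in[0,T]$, the value $\mathrm{OPT}_m(t)$ and, if it is finite, an optimal schedule.
\end{itemize}
\end{definition}

A schedule is reported by stating how many resources of each profile receive each load.
The vector $m$ may differ arbitrarily between calls, so any number of devices may leave or return at once.
The model of~\cite{pilla} is the case $d=n$ and $m_i=1$.

We work on a word RAM where the cost of any schedule fits in a constant number of words.
Logarithms are in base two, and $\Ot$ hides factors polylogarithmic in $n$ and $T$.
For two functions on $[0,T]$, we write $(F\oplus G)(t)=\min_{a+b=t}(F(a)+G(b))$, again for $t\in[0,T]$.

\begin{table}[t]
\centering
\caption{Main notation.}
\label{tab:notation}
\begin{tabular}{cl}
\textbf{Symbol} & \textbf{Meaning}\\
\toprule
$T$ & Largest workload.\\
$n$, $d$ & Numbers of resources and of profiles.\\
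$C_i(x)$ & Cost of load $x$ under profile $i$.\\
$m_i$ & Number of available resources of profile $i$.\\
\midrule
$\Best(J)$ & Best selections for the set of classes $J$.\\
$D$ & Number of bundles.\\
$h$ & Largest size of a maintained set of bundles.\\
$E_P(Z)$ & Items of $P$ that extend $Z$ to a best selection.\\
$q$ & Trade-off parameter.\\
\midrule
$F_u$ & Table at node $u$ of a formula.\\
$R$ & Number of leaves of a formula.
\end{tabular}
\end{table}

\subsection{Problem Example}

Let $T=4$, with $C_1=(0,3,4,\infty,\infty)$, $C_2=(0,2,5,\infty,\infty)$, and $C_3=(0,\infty,1,5,\infty)$.
Then $\Solve(1,1,1)$ returns the costs $(0,2,1,3,5)$.
The schedules for $t=2,3,4$ are $(0,0,2)$, $(0,1,2)$, and $(2,0,2)$, and all three rely on $C_3(2)$.
After $\SetCost(3,2,9)$, they become $(2,0,0)$, $(0,0,3)$, and $(0,1,3)$, and the costs become $(0,2,4,5,7)$.

In general, one change can invalidate $\Theta(T)$ schedules.
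An almost-linear algorithm can therefore spend only $T^{o(1)}$ time on each replacement, whereas the DP tries $\Theta(T)$ loads for each entry.

\section{An Almost-Linear Dynamic Solution}\label{sec:main}

The solution has three steps.
We first replace the resources by $O(d\log^2T)$ bundles.
We then maintain the optimal schedules of all \emph{small} sets of bundles under cost changes.
Finally, we derive the optimal schedules of an \emph{arbitrary} set from those of the small sets.

\subsection{Additional Definitions and Notation}

An \emph{item} has a load in $[0,T]$ and a finite cost.
A \emph{class} is a set of items with distinct loads.
Thus a cost function is a class with one item per finite value.

A \emph{selection} for an ordered set $J$ of classes consists of one item from each class.
Its load and its cost are the sums over its items.
We compare selections for $J$ by cost, and break ties by comparing their load vectors lexicographically.
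This is a strict total order.
A selection is \emph{best} if its load is at most $T$ and it precedes all other selections with that load.
Let $\Best(J)$ be the set of best selections, stored as an array indexed by load.
Then
\begin{equation}\label{eq:few}
|\Best(J)|\le T+1.
\end{equation}
The set $\Best(\emptyset)$ consists of the empty selection.
We write $X+a$ and $X-a$ for adding and removing an item.

\begin{lemma}\label{lem:hered}
If $X\in\Best(J)$ and $K\subseteq J$, then the restriction of $X$ to $K$ belongs to $\Best(K)$.
\end{lemma}
\begin{proof}
Otherwise, replace the restriction by the best selection for $K$ with the same load.
The load of $X$ does not change.
Either its cost decreases, or its cost stays the same and its first changed coordinate decreases.
Both cases contradict $X\in\Best(J)$.
\end{proof}

\subsection{Simplification by Bundling Identical Resources}\label{sub:bundle}

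Let $\sigma=\lceil2\log(T+2)\rceil$.
For a cost function $G$, let $G^{\oplus m}$ be the convolution of $m$ copies of $G$.
Let $G'$ be the cost of two copies that must take equal loads: $G'(2x)=2G(x)$, and $G'$ is $\infty$ at odd loads.

\begin{lemma}\label{lem:bundle}
Let $m\ge\sigma+2$, and let $r\in\{\sigma,\sigma+1\}$ have the parity of $m$.
Then $G^{\oplus m}=G^{\oplus r}\oplus(G')^{\oplus(m-r)/2}$.
\end{lemma}
\begin{proof}
A schedule for the right side expands into a schedule for the left side with the same load and cost.
For the converse, fix $t$ with $G^{\oplus m}(t)<\infty$.
Describe a schedule by the vector $\nu$, where $\nu_x$ counts the resources with load $x$.
Take the lexicographically smallest optimal $\nu$.

Every subset of the support of $\nu$ has sum at most $T$ and cardinality at most $T+1$.
There are fewer than $2^\sigma$ such pairs of values.
If the support had more than $\sigma$ elements, two distinct subsets $A$ and $A'$ would agree in sum and cardinality.
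Both vectors $\nu\pm(\mathbf{1}_A-\mathbf{1}_{A'})$ would then describe schedules of $t$ tasks on $m$ resources.
Their average cost is that of $\nu$, so both would be optimal, and one would be lexicographically smaller than $\nu$.

Hence the support has at most $\sigma$ elements.
Pair up resources with equal loads for as long as possible.
At most $\sigma$ remain single, and their number has the parity of $m$.
Splitting pairs until exactly $r$ are single gives a schedule for the right side.
\end{proof}

A \emph{bundle} of profile $i$ and scale $s$ is the class with an item of load $2^sx$ and cost $2^sC_i(x)$ whenever $2^sx\le T$ and $C_i(x)<\infty$.
We create $\sigma+1$ bundles for each profile and each scale $0\le s\le\log T$, and we fix their order.
Their total number is $D=O(d\log^2T)$.
A call to \SetCost{} deletes and inserts $O(\log^2T)$ items in these bundles.

Now consider a call to \Solve.
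If $m_i>T$, at least $m_i-T$ resources of profile $i$ have load zero.
We then add $(m_i-T)C_i(0)$ to all answers and replace $m_i$ by $T$.
Next, we apply Lemma~\ref{lem:bundle} at scales $0,1,\dots$ until at most $\sigma+1$ copies remain.
This uses at most $\sigma+1$ bundles per scale, and only scales with $2^s\le m_i\le T$.
Therefore, \textbf{\Solve{} reduces to computing $\Best(A)$ for one subset $A$ of the $D$ fixed bundles}.

\subsection{Small Sets under Cost Changes (LocUp)}\label{sub:locup}

Fix $h\ge2$.
Our first algorithm, LocUp, provides $\Best(J)$ for every set $J$ of at most $h$ bundles.

\textbf{Parts.}
Let $L=\lceil\log(T+1)\rceil$.
The items of each bundle are divided into \emph{parts}, with at most one part at each level $0,\dots,L$.
To delete an item, we remove it from its part, which keeps its level even if it becomes empty.
To insert an item, let $\ell$ be the lowest vacant level below $L$, or $\ell=L$ if there is none.
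We dissolve the parts of levels at most $\ell$, one after another.
We then create a part at level $\ell$ that holds the new item and fresh copies of the items of the dissolved parts.

From now on, each copy counts as a separate item.
An item \emph{dies} when it is deleted or when its part is dissolved.
A part of level $\ell$ is created with at most $2^\ell$ items; for $\ell=L$, this holds because loads are distinct.
During $I$ insertions into a bundle, at most $I/2^\ell$ parts of level $\ell$ are created.
Hence $I$ insertions create at most $(L+1)I$ items.

\textbf{Candidates.}
A \emph{live set} is a set of at most $h$ existing parts from distinct bundles, ordered as their bundles are.
At any moment, the number of live sets is at most
\[
M=(D(L+1)+1)^h.
\]
A part never gains items, so we have the following property:
\begin{itemize}
\item[(P)] A best selection for a live set remains best until one of its items dies.
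\end{itemize}

A selection $X$ for a nonempty live set $J$ is a \emph{candidate} if its load is at most $T$ and $X-a$ is best for every $a\in X$.
By Lemma~\ref{lem:hered}, $\Best(J)$ consists of the first candidate of each load.
For a selection $Z$ for a set $K$ and a part $P\notin K$ such that $K\cup\{P\}$ is live, define the \emph{extension list}
\[
E_P(Z)=\{a\in P\mid Z+a\in\Best(K\cup\{P\})\}.
\]

For each live set $J$, we store its candidates in one balanced search tree per load.
We also store $\Best(J)$ and a dictionary of the nonempty extension lists that it defines, with their lengths.
Each item has pointers to the candidates that contain it.

\textbf{Operations.}
When a part is dissolved, we discard the live sets that contain it.
When a part $P$ is created, we build the live sets $J\ni P$ by increasing size, testing $Y+a$ for all $Y\in\Best(J\setminus\{P\})$ and all $a\in P$.
Deletions are handled by Algorithm~\ref{alg:locup}.
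When a selection $Y$ becomes best, any of its items could be dropped to obtain a list of possible extensions.
The algorithm scans the shortest of these lists.

\begin{algorithm}[h]
\caption{LocUp: deletion of an item.}
\label{alg:locup}
\begin{algorithmic}[1]
\Require An item $z_0$ of a part $P_0$.
\Ensure Updated candidates and best selections.
\State Remove $z_0$ from $P_0$
\ForAll{live sets $J\ni P_0$, by increasing size}
  \State Discard the candidates of $J$ that contain $z_0$
  \ForAll{$P\in J$}
    \ForAll{$Y$ added to $\Best(J\setminus\{P\})$ in this call}
      \State Choose $b\in Y$ minimizing $|E_P(Y-b)|$
      \ForAll{$a\in E_P(Y-b)$}
        \State Store $Y+a$ if it is a new candidate\label{line:test}
      \EndFor
    \EndFor
  \EndFor
  \State Rebuild $\Best(J)$ and its extension lists
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Proof of optimality and complexity}

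Lemma~\ref{lem:correct} shows that no candidate is missed.
Lemma~\ref{lem:charge} bounds the scans by comparing LocUp with an algorithm that knows which item will die first.
Lemma~\ref{lem:small} adds up the costs.

\begin{lemma}\label{lem:correct}
After each operation, the selections stored for each nonempty live set are exactly its candidates.
\end{lemma}
\begin{proof}
We use induction on the operations and on $|J|$.
A new live set is built by an exhaustive test, and creating or dissolving a part does not affect the live sets that avoid it.

Consider the deletion of $z_0$.
By (P), the old candidates without $z_0$ remain candidates.
Let $X$ be a new candidate.
For some $a\in X$, in a part $P$, the selection $Y=X-a$ has just become best.
Whichever $b\in Y$ is chosen, $X-b=(Y-b)+a$ is best because $X$ is a candidate.
Smaller live sets are already up to date, so $a$ is in the stored list $E_P(Y-b)$, and $X$ is found.
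\end{proof}

\begin{lemma}\label{lem:charge}
Over any sequence of operations, line~\ref{line:test} of Algorithm~\ref{alg:locup} runs at most $hM(T+1)$ times per item created.
\end{lemma}
\begin{proof}
For the analysis, dissolve all remaining parts at the end, one at a time.
Then every item dies, and items of different parts die at different moments.

By (P), a selection becomes best at most once, so each triple $(J,P,Y)$ is handled at most once.
Fix such a triple, and let $b^*$ be the item of $Y$ that will die first.
The list scanned by the algorithm is no longer than $E_P(Y-b^*)$.
It therefore suffices to charge one unit for every $a$ that belongs to $E_P(Y-b^*)$ at the time of the scan.

Put $X=Y+a$, and charge the unit to the item $z$ of $X$ that will die first.
Then $z\in\{a,b^*\}$.
In both cases, \emph{$X-z$ is best at the time of the scan}: for $z=a$ it equals $Y$, and for $z=b^*$ this is the definition of $E_P(Y-b^*)$.
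All items of $X-z$ outlive $z$.
By (P), $X-z$ is still best just before $z$ dies.
At that moment all items of $X$ are alive, so $J$ is still live.

Now fix an item $z$, in a part $Q$, and consider the moment just before it dies.
A unit charged to $z$ is determined by $J$, $P$, and $X-z$.
There are at most $M$ choices for the live set $J$, and at most $h$ choices for $P\in J$.
By~\eqref{eq:few}, there are at most $T+1$ choices for $X-z\in\Best(J\setminus\{Q\})$.
\end{proof}

\begin{lemma}\label{lem:small}
LocUp takes amortized time $(D\log T)^{O(h)}T$ per insertion or deletion.
At any moment, the sets $\Best(J)$ for all sets $J$ of at most $h$ bundles can be listed in worst-case time $(D\log T)^{O(h)}T$.
\end{lemma}
\begin{proof}
Call a candidate test or a dictionary operation a \emph{step}.
A step takes time $(h\log(DT))^{O(1)}$.
Creating a part takes at most $M(T+1)$ tests per item created, and Lemma~\ref{lem:charge} bounds the tests made by deletions.
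Discarding a candidate is paid for when it is stored.
The remaining work consists of choosing $b$ and of rebuilding arrays and extension lists.
By~\eqref{eq:few}, it takes $O(h^2MT)$ steps per operation.
Since $I$ insertions create at most $(L+1)I$ items, the first claim follows.

A selection for a set of bundles is a selection for one choice of a part in each of them, and the two orders agree.
To list the best selections, we take the first one of each load over all such choices.
\end{proof}

\subsection{From Small Sets to Arbitrary Sets (BlockJoin)}\label{sub:join}

Combining two disjoint sets of bundles is a convolution.
Our second algorithm, BlockJoin, instead combines many sets that overlap almost completely.

Let $J$ be partitioned into $p\ge3$ blocks $J_1,\dots,J_p$, and suppose that every $\Best(J\setminus J_j)$ is known.
For $Y\in\Best(J\setminus J_p)$ and $j<p$, let $e_j(Y)$ count the selections in $\Best(J\setminus J_j)$ that agree with $Y$ on $J\setminus(J_j\cup J_p)$.
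The \emph{join} of the blocks proceeds as follows.
For each $Y$, it chooses $j$ minimizing $e_j(Y)$, and completes $Y$ with the restriction to $J_p$ of each of these $e_j(Y)$ selections.
For each load up to $T$, it keeps the first of the resulting selections in our order.

To compute $\Best(A)$, we list the bundles of $A$ in order.
The \emph{blocks of rank $\lambda$} are obtained by cutting this list into consecutive runs of $2^\lambda$ bundles, the last of which may be shorter.
Algorithm~\ref{alg:join} visits all unions of at most $2q$ blocks of equal rank.

\begin{algorithm}[h]
\caption{BlockJoin.}
\label{alg:join}
\begin{algorithmic}[1]
\Require A nonempty set $A$ of bundles, an integer $q\ge2$, and $\Best(J)$ for all $J\subseteq A$ with $|J|\le2q$.
\Ensure $\Best(A)$.
\For{$\lambda=1,\dots,\lceil\log|A|\rceil$}
  \For{$p=q+1,\dots,2q$}
    \ForAll{unions $J$ of $p$ blocks of rank $\lambda$}
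      \State $\Best(J)\leftarrow$ the join of these blocks
    \EndFor
  \EndFor
\EndFor
\State \textbf{return} $\Best(A)$
\end{algorithmic}
\end{algorithm}

\subsubsection{Proof of optimality and complexity}

We use the inequality of Loomis and Whitney~\cite{lw}.
If $\mathcal{Y}$ is a finite set of $r$-tuples, $r\ge2$, and $\pi_j$ deletes coordinate $j$, then
\begin{equation}\label{eq:lw}
|\mathcal{Y}|^{r-1}\le\prod_{j=1}^r|\pi_j(\mathcal{Y})|.
\end{equation}

\begin{lemma}\label{lem:join}
The join computes $\Best(J)$ in time $D^{O(1)}T^{1+1/(p-1)}\log T$.
\end{lemma}
\begin{proof}
Let $X\in\Best(J)$.
By Lemma~\ref{lem:hered}, its restriction $Y$ to $J\setminus J_p$ is best, and so is its restriction to $J\setminus J_j$ for every $j$.
Thus $X$ is generated from $Y$, whichever $j$ is chosen.
Everything generated is a selection for $J$, so the output is $\Best(J)$.

We next count the generated selections.
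Put $S=T+1$.
For an integer $\theta\ge1$, let $\mathcal{Y}_\theta$ be the set of $Y$ with $e_j(Y)\ge\theta$ for all $j<p$.
The count is $\sum_{\theta\ge1}|\mathcal{Y}_\theta|$.

View each $Y$ as a $(p-1)$-tuple, with one coordinate per block.
Each element of $\pi_j(\mathcal{Y}_\theta)$ is the restriction of at least $\theta$ members of $\Best(J\setminus J_j)$.
By~\eqref{eq:few}, $|\pi_j(\mathcal{Y}_\theta)|\le S/\theta$.
With~\eqref{eq:lw}, this gives
\[
|\mathcal{Y}_\theta|\le\min\big\{S,\ (S/\theta)^{(p-1)/(p-2)}\big\}.
\]
Split the sum at $\theta_0=\lceil S^{1/(p-1)}\rceil$, and bound the tail by an integral:
\begin{align*}
\sum_{\theta\ge1}|\mathcal{Y}_\theta|
&\le\theta_0S+(p-2)\,S^{\frac{p-1}{p-2}}\,\theta_0^{-\frac1{p-2}}\\
&\le2S^{\frac p{p-1}}+(p-2)S^{\frac p{p-1}}=p\,S^{1+\frac1{p-1}}.
\end{align*}
The lists of agreeing selections and their lengths are found by sorting and binary search.
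Each selection takes time $D^{O(1)}$ to form or compare.
\end{proof}

\begin{lemma}\label{lem:blocks}
BlockJoin computes $\Best(A)$ in time $D^{O(q)}T^{1+1/q}\log T$.
\end{lemma}
\begin{proof}
We claim that after iteration $\lambda$, the set $\Best(J)$ is known for every union $J$ of at most $2q$ blocks of rank $\lambda$.
For $\lambda=0$, this is the input.
For $\lambda\ge1$, a union of at most $q$ blocks of rank $\lambda$ is a union of at most $2q$ blocks of rank $\lambda-1$, so it is already known.
A union of $p>q$ blocks is computed from unions of $p-1$ blocks, which are known by induction on $p$.
This proves the claim.
At the last rank, $A$ is a single block.

There are at most $(D+1)^{2q}$ unions per rank.
Every join has $p-1\ge q\ge2$, so Lemma~\ref{lem:join} gives the time bound.
\end{proof}

\subsection{The Complete Solution}

\begin{theorem}\label{thm:main}
For every integer $q\ge2$, there is a deterministic data structure for the Dynamic Minimal Cost FL Schedule problem in which
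\begin{itemize}
\item \SetCost{} takes amortized time $(d\log T)^{O(q)}\,T$, and
\item \Solve{} takes worst-case time $(d\log T)^{O(q)}\,T^{1+1/q}$.
\end{itemize}
The setup takes time $O(dT)$, and the implied constants are absolute.
If $d=T^{o(1)}$, a suitable $q$ makes both bounds $T^{1+o(1)}$, for any number of resources.
\end{theorem}
\begin{proof}
Run LocUp with $h=2q$ on the $D=O(d\log^2T)$ bundles of Section~\ref{sub:bundle}, which are initially empty.
A call to \SetCost{} makes $O(\log^2T)$ insertions and deletions, so Lemma~\ref{lem:small} gives its bound.
For \Solve, find the set $A$ as in Section~\ref{sub:bundle}, list the best selections of its small subsets by Lemma~\ref{lem:small}, and apply Lemma~\ref{lem:blocks}.
The case $A=\emptyset$ is trivial.
An item of load $2^sx$ in a bundle of scale $s$ stands for $2^s$ resources with load $x$, which gives the schedules.

Finally, let $\Lambda=d\log T$ and suppose that $\Lambda\le T$.
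Taking $q=1+\lceil\sqrt{\log T/\log\Lambda}\,\rceil$ makes both bounds
\[
T\cdot2^{O(\sqrt{\log T\,\log\Lambda})},
\]
which is $T^{1+o(1)}$ when $d=T^{o(1)}$.
\end{proof}

A live set has at most $(T+1)^2$ candidates, so the space used is $(d\log T)^{O(q)}T^2$.
Loading an instance takes one \SetCost{} per finite value.
For this reason, the theorem does not give a faster static convolution algorithm.

\begin{corollary}\label{cor:unbounded}
For Unbounded Knapsack with at most $n$ items, optimal solutions for all capacities up to $T$ can be maintained under insertions and deletions in deterministic amortized time $T^{1+o(1)}+O(\log n)$.
\end{corollary}
\begin{proof}
Take $d=1$, $m_1=T$, and $C_1(0)=0$.
For $x\ge1$, let $C_1(x)$ be minus the largest profit of an item of weight $x$, or $\infty$ if there is none.
One search tree per weight maintains these values.
After each update, call \SetCost{} and \Solve, and take prefix minima.
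\end{proof}

\subsection{A Matching Lower Bound}

\Solve{} needs time $\Omega(T)$ to write its output.
We show that asking for less output does not help.
SETH~\cite{ip} states that there is no $\delta>0$ such that, for every $k$, the satisfiability of $k$-CNF formulas on $v$ variables can be decided in time $O(2^{(1-\delta)v})$.

We use the reduction of Abboud et al.~\cite{abhs}.
For all $\eta>0$ and $k\ge3$, it turns a $k$-CNF formula on $v$ variables, for large $v$, into at most $2^{\eta v}$ Subset Sum instances in time $2^{\eta v}v^{O(1)}$.
Each instance has $O_{k,\eta}(v)$ numbers and a target of at most $2^{(1+\eta)v}$.
The formula is satisfiable if and only if one of the instances has a solution.

\begin{theorem}\label{thm:lower}
Assume SETH, and let $0<\varepsilon<1$ and $c\ge1$.
No data structure has setup time $O((dT)^c)$ and amortized time $O(d^cT^{1-\varepsilon})$ per operation.
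This holds even if \Solve{} only has to decide whether $\mathrm{OPT}_m(t)$ is finite, for one given $t$ and $m=(1,\dots,1)$.
\end{theorem}
\begin{proof}
Given a $k$-CNF formula on $v$ variables, put $v'=\lfloor v/(4c)\rfloor$ and $\eta=\varepsilon/4$.
Set up one structure with $T=\lceil2^{(1+\eta)v'}\rceil$ and $d=O_{k,\eta}(v')$.
This takes time $2^{v/2}v^{O(1)}$.

For each assignment of the first $v-v'$ variables, apply the reduction to the remaining formula.
Represent the $i$th number $w_i$ of a Subset Sum instance by the profile that is zero at $0$ and $w_i$, and $\infty$ elsewhere.
Numbers larger than $T$ are ignored.
Replacing the previous instance and querying the target takes $O(d)$ operations.
Up to polynomial factors, all instances together take time
\[
2^{v-v'}\cdot2^{\eta v'}\cdot2^{(1+\eta)(1-\varepsilon)v'}\le2^{v-\varepsilon v'/2}.
\]
The saving in the exponent does not depend on $k$, which contradicts SETH.
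\end{proof}

\section{Solutions for Scenarios with Many Profiles}\label{sec:many}

Theorem~\ref{thm:main} loses its advantage when $d$ is a large power of $T$.
In this section, each of the $n$ resources has its own cost function.
Section~\ref{sub:cohort} keeps the almost-linear bound when few resources participate.
Sections~\ref{sub:pair} and~\ref{sub:knapsack} drop this assumption and reach the exponent $3/2$.

\subsection{Few Participants per Round}\label{sub:cohort}

An FL server often trains with a small group chosen from a large population~\cite{bonawitz}.
Suppose that $C_i(0)=0$ for all $i$, and that at most $k$ of the $n\ge2$ resources may have a positive load.
All other cost values start at $\infty$.

\begin{theorem}\label{thm:cohort}
For every $q\ge2$, optimal schedules with at most $k$ participants can be maintained for all workloads in deterministic amortized time $(k\log n\log T)^{O(q)}T^{1+1/q}$ per cost change or permanent removal of a resource.
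A suitable $q$ makes this $T^{1+o(1)}$ when $k\log n=T^{o(1)}$.
\end{theorem}
\begin{proof}
Consider the first $\lceil k^2\log n\rceil+1$ primes, each of which is at most $(2k\log n)^{O(1)}$.
For any set of at most $k$ indices, the product of their pairwise differences has absolute value at most $n^{k^2}$.
One of these primes does not divide it, so the indices are distinct modulo that prime.

For each of these primes $p$, keep the structure of Theorem~\ref{thm:main} with largest workload $(p+1)T+p$ and one resource per residue $\rho$ modulo $p$.
This resource has cost zero at load zero.
For $x\ge1$, its cost at load $(p+1)x+1$ is $\min_{i\equiv\rho}C_i(x)$, maintained in a search tree.
Its other costs are $\infty$.

For $0\le j\le p$, a schedule of workload $(p+1)t+j$ corresponds to an original schedule of workload $t$ with exactly $j$ participants.
Conversely, every schedule with at most $k$ participants is represented, at no greater cost, for some $p$.
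The answer for $t$ is thus the minimum over all $p$ and all $j\le\min\{k,p\}$.

A cost change takes one \SetCost{} and one \Solve{} per prime.
To remove a resource, we set its finite costs at positive loads to $\infty$, charging each to the change that made it finite.
\end{proof}

\subsection{Any Number of Participants (PairTree)}\label{sub:pair}

A \emph{formula} is a complete binary tree with $R$ leaves in which each node $u$ has a table $F_u\colon[0,T]\to\mathbb{Z}\cup\{\infty\}$.
A leaf has an adjustable value at one fixed load, and is $\infty$ elsewhere.
A node with children $u_1,u_2$ is either a \emph{min node}, with $F_u=\min(F_{u_1},F_{u_2})$, or a \emph{sum node}, with $F_u=F_{u_1}\oplus F_{u_2}$.
Any node can be \emph{switched off}, which makes its table $\infty$.
We require each node of height $\ell$ to have a fixed \emph{window} of at most $2^\ell$ consecutive loads, outside of which its table is always $\infty$.

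Two distinct nodes are \emph{linked} if neither is an ancestor of the other and their heights differ by at most one.
PairTree stores all tables, restricted to their windows.
For every linked pair $(u,v)$ and every $t$ with $(F_u\oplus F_v)(t)<\infty$, it also stores an optimal \emph{split} $t=a+b$.
Among optimal splits, it prefers the one that gives the most load to the node lying further right in the tree.
Most linked pairs are not siblings, so the formula itself never combines them.
They are stored because they turn convolutions into triangle listing.

\subsubsection{Proof of optimality and complexity}

\begin{lemma}\label{lem:triangle}
Let $u$ be a sum node that is not switched off, and let $v$ be linked to $u$ and no higher than $u$.
Let $(a,b)$ be a stored split of $(u,v)$, and let $(a_1,a_2)$ be the stored split of $(u_1,u_2)$ for the load $a$.
Then $(a_1,b)$ and $(a_2,b)$ are stored splits of $(u_1,v)$ and $(u_2,v)$, respectively.
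\end{lemma}
\begin{proof}
Both children of $u$ are linked to $v$.
Let $(a_1',b')$ be the stored split of $(u_1,v)$ for the load $a_1+b$.
Then
\begin{align*}
F_u(a_1'+a_2)+F_v(b')&\le F_{u_1}(a_1')+F_{u_2}(a_2)+F_v(b')\\
&\le F_{u_1}(a_1)+F_{u_2}(a_2)+F_v(b)\\
&=F_u(a)+F_v(b).
\end{align*}
Since $(a,b)$ is optimal, equality holds throughout.
If $b'\ne b$, the tie rule prefers $(a_1',b')$ to $(a_1,b)$.
As $u_1$ and $u$ lie on the same side of $v$, it also prefers $(a_1'+a_2,b')$ to $(a,b)$, a contradiction.
The argument for $u_2$ is the same.
\end{proof}

\begin{lemma}\label{lem:formula}
PairTree can be built in time $O(R^2)$.
Changing a leaf value or a switch takes worst-case time $O(R\sqrt T)$.
\end{lemma}
\begin{proof}
Consider a linked pair $(u,v)$, where $u$ has height $\ell$ and $v$ is no higher.
Put $r_\ell=\min\{2^\ell,T+1\}$.
If either node is switched off, or both are leaves, the splits are immediate.
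If $u$ is a min node, we take for each load the better of the splits of $(u_1,v)$ and $(u_2,v)$, using the tie rule.
This takes time $O(r_\ell)$.

If $u$ is a sum node, form a tripartite graph on the windows of $u_1$, $u_2$, and $v$.
Its edges are the stored splits of the three pairs among these nodes, so it has $O(r_\ell)$ vertices and edges.
Its triangles can be listed in time $O(r_\ell^{3/2})$~\cite{cn}.
Each triangle $(a_1,a_2,b)$ of total load at most $T$ proposes the split $(a_1+a_2,b)$.
By Lemma~\ref{lem:triangle}, every split that should be stored is proposed, so we keep the best proposal for each load.

We process the heights from the bottom up.
At height $\ell$, we first compute the tables of the nodes, reading the table of a sum node from the splits of its children.
We then compute the pairs of heights $(\ell,\ell-1)$, and then those of heights $(\ell,\ell)$.
Each computation uses only earlier ones.
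The setup takes time $\sum_\ell O((R/2^\ell)^2\,2^{3\ell/2})=O(R^2)$.

A change affects only the tables on one path to the root.
We recompute these tables and the pairs that contain a node of the path.
At most $O(R/2^\ell)$ such pairs have their higher node at height $\ell$.
The total time is $\sum_\ell O((R/2^\ell)\,r_\ell^{3/2})=O(R\sqrt T)$, because the terms decrease geometrically on both sides of $2^\ell\approx T$.
\end{proof}

A solution attaining any entry of the root table is recovered by walking down the formula, following the stored splits at sum nodes and a minimizing child at min nodes.

\begin{theorem}\label{thm:worst}
Consider $n$ resources with arbitrary costs on $[0,U]$, where $1\le U\le T$.
After a setup of time $O(n^2U^2)$, the minimal costs of all workloads up to $T$ can be maintained deterministically.
A cost change takes worst-case time $O(nU\sqrt T)$.
An arbitrary change of the limits of a resource, its loss, or its return takes worst-case time $O(nU\sqrt T\log(2U))$.
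\end{theorem}
\begin{proof}
Represent each resource by a tree of min nodes whose leaves carry the loads $0,1,\dots,U$ in order.
Combine the resources by a tree of sum nodes.
Pad to powers of two with leaves of value $\infty$, and with resources that allow only load zero, at cost zero.
The window condition holds, and $R=O(nU)$.

A cost change modifies one leaf.
Limits are enforced by switching off the $O(\log(2U))$ maximal subtrees outside the allowed interval.
A lost resource has limits $[0,0]$ and cost zero until it returns.
Lemma~\ref{lem:formula} gives the bounds.
\end{proof}

In this setting, running the DP of~\cite{pilla} again takes time $O(nUT)$.

\subsection{All-or-Nothing Resources}\label{sub:knapsack}

If each device either skips the round or trains on its whole dataset, the problem becomes 0-1 Knapsack.
A device is then an item with a weight in $[1,T]$ and a cost, where negative costs represent profits.
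Here the polynomial dependence on $n$ disappears.

\begin{theorem}\label{thm:knapsack}
Fix $c>0$.
After a setup of time $\Ot(T^2)$, an initially empty set of at most $n$ items can be maintained in worst-case time $O(T^{3/2}\log^5T+\log T\log n)$ per insertion or deletion.
The structure is randomized, and it reports the minimal cost of a subset of weight $t$ for every $t\le T$.
For any fixed update sequence, the reports after a given update are all correct with probability at least $1-T^{-c}$.
\end{theorem}
\begin{proof}
Round $T$ up to a power of two, and let $\kappa=\Theta(\log T)$ be a sufficiently large power of two.
For $0\le s\le\log T$, \emph{group} $s$ holds the items with weights in $(2^{s-1},2^s]$.
It has $2T/2^s$ buckets.
Each bucket has $\kappa$ colorings, and each coloring has $\kappa^2$ cells.
A new item chooses a bucket of its group, and one cell in each coloring of that bucket, uniformly and independently.

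A cell is a tree of min nodes over the loads $0,\dots,2^{s+1}-1$.
Its leaf at load zero has value zero.
Its leaf at load $x>0$ has the smallest cost of an item of weight $x$ in the cell, maintained in a search tree, or $\infty$ if there is none.
We combine the cells of a coloring by sum nodes, the colorings of a bucket by min nodes, and the buckets of a group by sum nodes.
Every group is then a complete tree with $4T\kappa^3$ leaves.
We combine the groups by sum nodes, adding empty groups to reach a power of two.

Above the cells, a node of height $\ell$ has its window in $[0,2^\ell-1]$.
We thus have a formula with $R=O(T\log^4T)$.
An update changes at most $\kappa$ leaves, so Lemma~\ref{lem:formula} gives the time bounds.

Every finite value at the root is the cost of an actual subset.
Indeed, each bucket contributes one coloring, and an item lies in only one cell of that coloring.
Conversely, the formula represents a subset if, in every bucket, some coloring puts the items of that subset in distinct cells.

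Fix an optimal subset of weight $t\le T$.
It has fewer than $2T/2^s$ items in group $s$.
A given bucket therefore receives at least $\kappa$ of them with probability at most $1/\kappa!\le2^{1-\kappa}$.
If it receives fewer, each coloring separates them with probability at least $1/2$, so all colorings fail with probability at most $2^{-\kappa}$.
The groups $0,\dots,\log T$ have fewer than $4T$ buckets in total.
A union bound over buckets and workloads bounds the probability of any error by $12T(T+1)2^{-\kappa}\le T^{-c}$.
\end{proof}

\section{The Time--Energy Pareto Front}\label{sec:pareto}

Fix the resources, and suppose that load $x$ takes time $\tau_i(x)$ under profile $i$, where $\tau_i$ is arbitrary.
The \emph{makespan} of a schedule is the largest time taken by a resource.
The \emph{Pareto front} of a workload consists of the attainable pairs of makespan and cost for which neither value can be lowered without raising the other.

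\begin{theorem}\label{thm:pareto}
The Pareto fronts of all workloads up to $T$ can be computed deterministically in time $(d\log T)^{O(q)}T^{2+1/q}$ for every $q\ge2$, and also in time $O(n^2T^{5/2})$.
For $d=T^{o(1)}$, the first bound gives $T^{2+o(1)}$.
The fronts can have $\Omega(T^2)$ points in total, even with two resources.
\end{theorem}
\begin{proof}
Start with all costs equal to $\infty$, and restore the at most $d(T+1)$ values $C_i(x)$ in increasing order of $\tau_i(x)$.
After restoring all values with time $\tau$, call \Solve.
Its answer for $t$ is the minimal cost among schedules with makespan at most $\tau$.
This cost forms a point of the front with $\tau$ exactly when it is smaller than the previous answer for $t$.
Theorem~\ref{thm:main} gives the first bound.
Theorem~\ref{thm:worst}, with $U=T$ and at most $n(T+1)$ changes, gives the second.

For the last claim, take $\tau_1(x)=\tau_2(x)=x$, $C_1(x)=x$, and $C_2(x)=2x$.
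The front of workload $t$ consists of the points $(x,2t-x)$ for $\lceil t/2\rceil\le x\le t$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

\begin{table*}[t]
\centering
\caption{Time to solve all workloads up to $T$. The last row is a total, and the other rows are per change. The middle column uses the standard quadratic convolution; see Section~\ref{sec:rw} for recent static improvements. The knapsack rows assume $\log n=T^{o(1)}$.}
\label{tab:results}
\begin{tabular}{l|c|l}
\textbf{Scenario} & \textbf{From scratch} & \textbf{This paper}\\
\toprule
Arbitrary costs, $d=T^{o(1)}$ & $O(nT^2)$~\cite{pilla} & $T^{1+o(1)}$ amortized (Theorem~\ref{thm:main})\\
Arbitrary costs, $k$ participants, $k\log n=T^{o(1)}$ & $O(nkT^2)$ & $T^{1+o(1)}$ amortized (Theorem~\ref{thm:cohort})\\
Arbitrary costs, loads at most $U$ & $O(nUT)$~\cite{pilla} & $\Ot(nU\sqrt T)$ worst case (Theorem~\ref{thm:worst})\\
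Unbounded Knapsack & $O(T^2)$ & $T^{1+o(1)}$ amortized (Corollary~\ref{cor:unbounded})\\
0-1 Knapsack & $\Ot(T^2)$ & $\Ot(T^{3/2})$ worst case, randomized (Theorem~\ref{thm:knapsack})\\
\midrule
Time--energy Pareto fronts & $O(n^3T^3\log(nT))$ for one front~\cite{khaleghzadeh} & $O(n^2T^{5/2})$, or $T^{2+o(1)}$ if $d=T^{o(1)}$ (Theorem~\ref{thm:pareto})
\end{tabular}
\end{table*}

We have shown that exact minimal-energy schedules can follow cost changes and device losses without repeating the convolutions needed to compute them.
With $T^{o(1)}$ profiles, the time per change is almost linear in the workload, and this exponent is optimal under SETH.
Table~\ref{tab:results} collects the bounds for all scenarios.

These results are asymptotic.
The factor $(d\log T)^{O(q)}$ is large, the space is quadratic in $T$, and we have not implemented the algorithms.
Our unit of cost change is one value, so replacing a whole profile takes one update for each value that differs.

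Three questions remain open.
The first is whether the amortized bound of Theorem~\ref{thm:main} can be made to hold in the worst case, preferably with almost-linear space.
The second is whether 0-1 Knapsack admits update time $T^{1+o(1)}$ when solutions contain polynomially many items; here we reach only the exponent $3/2$.
The third is whether arbitrary changes of the lower and upper limits can also be handled in almost-linear time.

\end{document}
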